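# How Much Instance Dependence Can a Single Noisy Label Identify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled features are known to identify a constant label noise transition matrix from one noisy label. A matrix that depends arbitrarily on the instance cannot be identified in this way. We locate the boundary between these two cases. Say that the noise has order $s$ if each transition probability is a sum of functions of at most $s$ features. Suppose there are $K$ classes and $d$ generic disentangled features with $\kappa$ values each. For $K>\kappa$, we prove that order-$s$ noise is identifiable exactly when $d\ge 3s+2$ for binary features, $d\ge 2s+2$ for ternary features, and $d\ge 2s+1$ for all larger alphabets. These thresholds do not depend on $K$. They hold once $d\ge C\log K$, or $d\ge CK^6\log K$ in the ternary case. No anchor points or invertibility assumptions are needed. Geometrically, the result determines when $K$ general osculating spaces of a Segre variety with many equal factors are independent.

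## 1 Introduction

A noise transition matrix records how a true label $Y$ turns into an observed label $\tilde Y$. Liu, Cheng and Zhang [1] studied when this matrix is determined by observable data. They showed that three independent informative noisy labels identify it at a single instance. They also showed that features can replace the extra labels. If the matrix is constant, then one informative noisy label suffices, together with $K$ informative features that are *disentangled*, meaning conditionally independent given $Y$.

In that result the features carry information about $Y$, but they do not affect the annotator. In practice, a feature such as shape or texture can both indicate the class and cause mistakes. The noisy label is then no longer conditionally independent of the features, and Kruskal's theorem no longer applies to their joint distribution. This paper asks: **how strongly may the noise depend on the very features that are used to identify it?**

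We measure dependence by interaction order, and we find the following.

1. If the features are only assumed informative, noise of order $s$ requires $K(s+1)-1$ features in the worst case.
2. For generic features, an error-correcting code with feedback gives a proof of identifiability. About $3s$ binary features suffice, or $2s$ nonbinary ones, plus $O(\log K)$ more.
3. Our main theorem removes the additive term when $d$ is large and gives the exact threshold. Feedback codes alone provably cannot reach it when there are many classes.

Sections 2 and 3 set up the model and reduce it to linear algebra. Section 4 states the results, Section 5 applies them to familiar noise models, and Section 6 concludes. The appendix contains all remaining proofs.

### 1.1 Related works

The hidden-group theorem of [1] allows $|G|$ different transition matrices and requires $2|G|K-1$ features. It does not cover our setting, where even noise of order one can take $\kappa^d$ different values. Other approaches to instance-dependent noise use repeated labels [2], or a finite family of basis matrices with anchor-type assumptions [3, 4]. For latent class models, generic identifiability is known under conditional independence [5] and under dependence within disjoint groups of variables [6]. Here one variable depends on all the others.

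Our problem reduces to the independence of order-$s$ osculating spaces at $K$ general points of the Segre variety $(\mathbb P^{\kappa-1})^d$. The case $s=1$ is the study of secant varieties [7, 8]. Higher osculating spaces appear in [9, 10]. Laface and Moraga [9] settle two points on $(\mathbb P^1)^d$ and exhibit a dependence among three points when $(d,s)=(7,2)$.

Two general methods apply when $s$ is proportional to $d$. The stationarity theorem of Blomenhofer and Casarotti [11] gives independence for $K\le\kappa^d/w-w$, where $w$ is the dimension of one osculating space. For binary features this stops near $s=0.11d$. Placing the points at codewords, in the spirit of [12], stops near $s=d/4$ for binary features and many classes. We reach the exact limit $s=\lfloor(d-2)/3\rfloor$.

Several ingredients come from elsewhere. Splitting one tensor factor at a time follows [7]. The constants $1/3$ and $1/2$ are familiar from coding with feedback [13, 14, 15], and our strategy is a version of the repetition and rubber strategies of [14, 15]. Forms that are very singular at all general points but one, and the device of moving a general point, come from work on Seshadri constants [16, 17].

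## 2 Formulation

Let $Y\in[K]$, where $K\ge2$, have a positive prior $\pi$. The features $R=(R_1,\dots,R_d)$ take values in $[\kappa]^d$, where $\kappa\ge2$, and are independent given $Y$. Write $p_{yi}\in\mathbb R^\kappa$ for the distribution of $R_i$ given $Y=y$, and put $P_y=p_{y1}\otimes\cdots\otimes p_{yd}$. We assume these distributions have positive entries. A feature is *informative* if its $K$ conditional distributions are distinct.

We observe $R$ and one noisy label. With $T_{yj}(x)=\mathbb P(\tilde Y=j\mid Y=y,R=x)$, the observed distribution is
$$\mathbb P(R=x,\tilde Y=j)=\sum_{y}\pi_yP_y(x)\,T_{yj}(x).\tag{1}$$

**Definition 1 (Order of the noise).** Let $1\le s\le d$. The noise has *order $s$* if every entry $T_{yj}(\cdot)$ is a sum of functions, each depending on at most $s$ coordinates.

The number of summands is unrestricted, so $T$ may depend on all the features. Order $d$ allows arbitrary dependence on them.

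**Definition 2 (Identifiability).** Given $\pi$ and $p$, an order-$s$ noise $T$ is *identifiable* if every $K$-class model of order $s$ with the same distribution (1) agrees with $(\pi,p,T)$ up to one permutation of the classes. Order-$s$ noise is *generically identifiable* if, for almost every $p$, this holds for every $\pi$ and every $T$ of order $s$.

Genericity concerns only the features. The noise may be chosen adversarially after the feature distributions are fixed.

## 3 Preliminary

### 3.1 Identifying the feature distributions

Let $M_i$ be the matrix with rows $p_{1i},\dots,p_{Ki}$. Its Kruskal rank $\mathrm{Kr}(M_i)$ is the largest $k$ such that any $k$ rows are independent.

**Theorem 1 ([18, 19]).** If $\sum_i\mathrm{Kr}(M_i)\ge2K+d-1$, then the distribution of $R$ determines $(\pi,p)$ up to a permutation of the classes.

For informative features, $d\ge2K-1$ suffices. For generic features,
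$$d\ge2\lceil\log_\kappa K\rceil+1\tag{2}$$
suffices [5]. Indeed, two groups of $\lceil\log_\kappa K\rceil$ features each have Kruskal rank $K$, and the remaining group has Kruskal rank at least two.

### 3.2 From the noise to linear independence

For $I\subseteq[d]$, put $V_I=\bigotimes_{i\in I}\mathbb R^\kappa$. Let $W_I^s(y)\subseteq V_I$ be spanned by the simple tensors whose $i$th factor is $p_{yi}$ for all but at most $s$ indices $i$. It is zero for $s<0$. We omit $I$ when $I=[d]$. This is the order-$s$ osculating space of the Segre variety, and
$$\dim W_I^s(y)=\sum_{j\le s}\binom{|I|}{j}(\kappa-1)^j.\tag{3}$$
Subspaces are *independent* if their sum is direct.

**Lemma 1.** If $W^s(1),\dots,W^s(K)$ are dependent, then no order-$s$ noise with positive entries is identifiable. If they are independent and the distribution of $R$ identifies $(\pi,p)$, then every order-$s$ noise is identifiable.

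*Proof.* By positivity, $W^s(y)=\{P_yf:f\text{ has order }s\}$. A dependence therefore gives functions $f_y$ of order $s$, not all zero, with $\sum_y\pi_yP_yf_y=0$. Add $\varepsilon f_y$ to $T_{y1}$ and subtract it from $T_{y2}$. For small $\varepsilon$ this gives a continuum of valid models with the same distribution (1).

Conversely, two models with the same distribution have the same $(\pi,p)$ after relabeling. Then $\sum_y\pi_yP_y(T_{yj}-T'_{yj})=0$ for every $j$, and independence gives $T=T'$. ∎

The spaces $W^s_I(y)$ make sense for arbitrary nonzero vectors $p_{yi}$ and are unchanged by rescaling them. By (3), independence is the nonvanishing of some minor, which is an integer polynomial in the entries of $p$. Hence the following are equivalent: independence for one choice of nonzero vectors, for almost all probability vectors, and for vectors whose entries are algebraically independent over $\mathbb Q$.

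## 4 Identifiability of Order-$s$ Noise

### 4.1 Too few features

**Example 1.** Suppose $d\le2s$. Split the coordinates into two sets of size at most $s$. The tensor with factors $p_{1i}$ on the first set and $p_{2i}$ on the second lies in both $W^s(1)$ and $W^s(2)$. So the noise of class 1 can be traded against the noise of class 2.

Small alphabets have two further obstructions. Define
$$D=\begin{cases}3s+2,&\kappa=2\text{ and }K\ge3,\\ 2s+2,&\kappa=3\text{ and }K\ge4,\\ 2s+1,&\text{otherwise.}\end{cases}$$

**Proposition 2.** If $d<D$, then for every choice of feature distributions, no order-$s$ noise with positive entries is identifiable.

*Proof.* It suffices to prove dependence for generic $p$, and Example 1 covers $d\le2s$. Any $\kappa+1$ generic vectors in $\mathbb R^\kappa$ can be mapped linearly to multiples of $e_1,\dots,e_\kappa,\sum_ae_a$. We may therefore assume that, for $\kappa+1$ of the classes, $p_{yi}$ does not depend on $i$. Each of their spaces $W^s(y)$ then contains a space of symmetric tensors of dimension $\binom{s+\kappa-1}{\kappa-1}$.

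For $\kappa=2$ and $d\le3s+1$, we have $3(s+1)>d+1$. For $\kappa=3$ and $d=2s+1$, we have $4\binom{s+2}{2}>\binom{d+2}{2}$. In both cases the dimensions add up to more than the dimension of all symmetric tensors. ∎

For $s=1$ these are the classical defective formats $2\times2\times2\times2$ and $3\times3\times3$; see [7, 8].

### 4.2 Informative features

The classical argument with products of hyperplanes (compare [20]) gives a baseline under the feature assumptions of [1].

**Proposition 3.** With $d\ge K(s+1)-1$ informative features, every order-$s$ noise is identifiable. This fails for every smaller $d$ if the features are binary and all matrices $M_i$ are equal.

### 4.3 Generic features and codes with feedback

Put $r=3$ if $\kappa=2$, and $r=2$ otherwise. Call a word over $[\kappa]$ *reduced* if it has no $r$ equal consecutive letters. Let $N_h$ be the number of reduced words of length $h\ge1$. For $\kappa\ge3$ we have $N_h=\kappa(\kappa-1)^{h-1}$. For $\kappa=2$ we get the doubled Fibonacci numbers $2,4,6,10,16,\dots$

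**Theorem 4.** If (2) holds, $K\le N_h$ and $d\ge rs+h$, then order-$s$ noise is generically identifiable.

The proof specializes one feature at a time to coordinate vectors. The tensor space splits into $\kappa$ summands, and the next feature may be specialized differently in each. This is exactly the freedom of an encoder who sees the received letter before sending the next one. The order $s$ plays the role of the number of errors.

This method cannot reach $d=D$ when there are many classes. For instance, with $\kappa=2$ and $K\ge5$, three classes share their first letter. In that summand they retain order $s$ on $D-1$ coordinates, so they are dependent. The same happens for $\kappa=3$ with $K\ge10$, and for $K>\kappa\ge4$.

### 4.4 The exact threshold

**Theorem 5.** There is an absolute constant $C$ with the following property. Suppose that $d\ge C\log K$, and that $d\ge CK^6\log K$ if $\kappa=3$. Then the following are equivalent:

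1. Order-$s$ noise is generically identifiable from a single noisy label.
2. The spaces $W^s(1),\dots,W^s(K)$ are independent for generic $p$.
3. $d\ge D$.

*Proof sketch.* Suppose that $d\ge D$ and $\sum_yv_y=0$, with $v_y\in W^s(y)$ not all zero. Contracting some coordinates against a multilinear form gives another relation.

We first contract a small fraction of the coordinates so that a nonzero relation remains on at most four classes. This weakens the inequality $d\ge D$, so it gives no contradiction yet. However, the small relation has a rigid structure. We use that structure to choose a second form, on unused coordinates, which does not annihilate it. The second form preserves the inequality for the few selected classes, and it removes or greatly weakens all the other classes.

Finally, we apply the second form to the *original* relation. An unequal-error version of Theorem 4 shows that the result is zero. Contractions on disjoint coordinates commute, so this is a contradiction. The appendix gives the full proof. ∎

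Some lower bound on $d$ in terms of $K$ is unavoidable, since independence requires $K\dim W^s(1)\le\kappa^d$. For each fixed $\kappa\ne3$, the hypothesis $d\ge C\log K$ is thus optimal up to the constant.

## 5 Instantiations and Practical Implications

**Unknown relevant features.** Suppose each row of $T$ depends on at most $s$ features, and these sets are unknown and differ between rows. This noise has order $s$. Our theorems identify it, and hence also identify which features affect each row.

**Groups and parts.** The part-dependent model of [3] has the form $T(x)=\sum_k\omega_k(x)T_k$. If the weights have order $s$, then so does $T$, whatever the number of parts. This includes hidden groups defined by a decision tree of depth $s$, and mixtures of any number of such trees. The identified object is the function $T(\cdot)$, not its decomposition into parts.

**A numerical comparison.** Take ten classes and one hundred binary features. Informativeness alone guarantees identifiability up to order $9$. For almost all feature distributions, Theorem 4 gives order $32$. Proposition 2 shows that order $33$ is impossible.

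**Recovering the matrix.** Once $(\pi,p)$ is known, (1) is a linear system in the coefficients of $T$. Our results say that it has a unique solution. The only ambiguity is a single relabeling of the classes, common to all instances.

## 6 Concluding Remarks

With many generic disentangled features, one noisy label identifies interactions among up to about half of the features. The fraction drops to one third when the features are binary and there are at least three classes. In the range of Theorem 5, the only obstructions already occur among two, three or four classes.

The results concern the population distribution and give no sample complexity bound. The constant $C$ in our proof is large, so Theorem 4 is the useful statement at moderate sizes. We do not know whether $K^6\log K$ can be replaced by $\log K$ for ternary features.

# Appendix: Omitted Proofs

## A Relations and contractions

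A *relation* on $I$ is a tuple $z=(v_1,\dots,v_K)$ of tensors in $V_I$ with sum zero. Its *support* is $\{y:v_y\ne0\}$. The *degree* of $v_y\neq0$ is the least $k$ with $v_y\in W_I^k(y)$. Its *slack* is $|I|-rk$. A zero component has infinite slack.

A *form* on $B\subseteq I$ is an element $F\in V_B^*$. Contracting every component with $F$ gives a relation $Fz$ on $I\setminus B$. We say that $F$ *kills* $z$ if $Fz=0$. The form is *nonzero at $y$* if $F(\bigotimes_{i\in B}p_{yi})\ne0$. It has *multiplicity at least $\mu$ at $y$* if it vanishes on $W_B^{\mu-1}(y)$. In that case its *gain* at $y$ is at least $r\mu-|B|$. Every form has gain at least $-|B|$.

The factors of a product of forms always occupy disjoint coordinates. A choice of these coordinates is a *placement*.

**Lemma 2.**

(a) Contraction by a form of gain at least $g$ at $y$ increases the slack of $v_y$ by at least $g$. Lower bounds on gains add under products.

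(b) Let $v_y\ne0$ have degree $k$. For each $i$, fix a basis of the linear forms vanishing at $p_{yi}$. There are a set $S$ of $k$ coordinates and basis forms $\lambda_i$, $i\in S$, with the following property. No product of some of the $\lambda_i$ with a form on coordinates outside $S$ that is nonzero at $y$ kills $v_y$.

*Proof.* (a) Let $F$ have multiplicity at least $\mu$. A simple tensor survives contraction by $F$ only if at least $\mu$ of its factors in $B$ differ from $p_{yi}$. So the degree drops by at least $\mu$. Both assertions follow.

(b) Complete each basis by a form equal to one at $p_{yi}$. The dual basis contains $p_{yi}$. Expand $v_y$ in words over these dual bases. Choose an occurring word with $k$ letters different from $p_{yi}$. Let $S$ be their positions and $\lambda_i$ their dual forms. Since $k$ is maximal, $(\prod_{i\in S}\lambda_i)v_y$ is a nonzero multiple of $\bigotimes_{i\notin S}p_{yi}$. The claim follows because contractions commute. ∎

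## B Proof for Proposition 3

Theorem 1 applies because $d\ge2K-1$. Suppose a relation has degrees at most $s$ and $v_1\ne0$. Take $S$ from Lemma 2(b). At least $(K-1)(s+1)$ coordinates lie outside $S$. For each $y\ne1$, use $s+1$ of them for linear forms vanishing at $p_{yi}$ but not at $p_{1i}$. The product kills every component except $v_1$, which is impossible. Lemma 1 gives identifiability.

If the features are binary and the $M_i$ are equal, each $W^s(y)$ contains an $(s+1)$-dimensional space of symmetric tensors. These spaces are dependent when $K(s+1)>d+1$. ∎

## C Proof for Theorem 4

From now on, the entries of $p$ are algebraically independent over $\mathbb Q$.

**Lemma 3.** Let $s_y\ge0$ be given for some of the classes. Suppose these classes can be assigned reduced words $c_y$ of length at most $|I|-rs_y$, none a prefix of another. Then the spaces $W_I^{s_y}(y)$ are independent.

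*Proof.* Consider a game of $m=|I|$ rounds, in which class $y$ starts with budget $s_y$. In each round we assign a letter to every class. An opponent then names a letter, and every class assigned a different letter loses one unit. We win if at most one budget is nonnegative at the end.

*A winning strategy implies independence.* We use induction on $m$, allowing negative budgets. For $m=0$, the space $W_\emptyset^{s_y}(y)$ is $\mathbb R$ if $s_y\ge0$ and zero otherwise, so the claim is clear. For $m>0$, let $a(y)$ be the first assignment, and specialize $p_{yi}=e_{a(y)}$ for one $i\in I$. Then
$$W_I^{s_y}(y)=\bigoplus_{a\in[\kappa]}e_a\otimes W_{I\setminus i}^{\,s_y-\mathbf 1[a\ne a(y)]}(y).$$
For each $a$, the spaces on the right are independent by induction. So independence holds for this specialization, and hence generically.

*A winning strategy exists.* Extend $c_y$ to a reduced word $w_y$ of length $m$. Maintain a reduced word, initially empty. A *move* appends a letter and then deletes the last $r$ letters if they are equal. Any move can be undone by repeating its letter $r-1$ times.

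In each round, assign to $y$ the first letter of a shortest sequence of moves from the current word to $w_y$. Then make the move named by the opponent. The distance to $w_y$ starts at $m$ and cannot reach zero before the last round is played. It falls by one when $y$ loses nothing, and otherwise rises by at most $r-1$.

If $y$ loses at most $s_y$ units, its final distance is therefore at most $rs_y$. A move lengthens the common prefix with $w_y$ by at most one. So the final word shares at least $m-rs_y$ initial letters with $w_y$, and in particular begins with $c_y$. This can hold for at most one class. ∎

Take distinct reduced words of length $h$ in Lemma 3. Together with (2) and Lemma 1, this proves Theorem 4. ∎

## D Proof for Theorem 5

For large $C$, condition (2) holds. By Lemma 1 and Proposition 2, it remains to prove independence when $d\ge D$.

If $K\le\kappa$, specialize $p_{yi}=e_y$. The spaces are then spanned by disjoint Hamming balls, since $d\ge2s+1$. So assume $K>\kappa$. By adding classes and adjusting $C$, we may also assume $K\ge5$.

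Put $h_0=2$ if $\kappa\le3$ and $h_0=1$ otherwise, so that $D=rs+h_0$. Suppose, for a contradiction, that **$z$ is a nonzero relation on $[d]$ with all degrees at most $s$.** All its slacks are at least $h_0$.

### D.1 Reduction to a few classes

Let $L=2+2\lceil\log_2K\rceil$.

**Lemma 4.** A relation is zero if all its slacks are at least $h_0$ and at most $N_{h_0}-1$ of them are less than $L$. Here $N_{h_0}-1$ equals $3$ for $\kappa=2$, equals $5$ for $\kappa=3$, and equals $\kappa-1$ for $\kappa\ge4$.

*Proof.* Give the exceptional classes distinct reduced words of length $h_0$. One word of that length is left over. It has at least $2^j$ reduced extensions by $2j$ letters, and so at least $K$ extensions of length $L$. Give these to the other classes in the support, and apply Lemma 3. ∎

Let $n$ be the least positive multiple of $60$ such that
$$K(n+1)^5<e^{n/1800}.\tag{4}$$
Then $n=O(\log K)$ and $n/5\ge L$.

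Call a contraction of $z$ *small* if it uses at most $d/10$ coordinates. Every contraction below uses $O(n)$ coordinates in total, or $O(K^6n)$ when $\kappa=3$, with absolute constants. We choose $C$ so that all of them are small and $d\ge100n$. This has two consequences.

- Since $s<d/2$, at least $0.4d$ unused coordinates lie outside the set $S$ of Lemma 2(b). So there is always room to apply that lemma.
- By Lemma 4, a nonzero small contraction has a component of slack less than $L$. That component has degree greater than $(0.9d-L)/3\ge3n$.

For an alphabet of size $q\in\{2,3\}$, put $\mu_q=(1-1/q-1/60)n$. By (3) and Hoeffding's inequality, on any block $B$ of $n$ coordinates,
$$\dim W_B^{\mu_q-1}(y)\le q^ne^{-n/1800}.\tag{5}$$

**Lemma 5.** On any block of $n$ coordinates, and for any class $y$, there is a form $F_y$ that is nonzero at $y$ and has gain at least $\gamma n$ at every other class. Here $\gamma=0.45$ if $\kappa=2$, and $\gamma=0.3$ otherwise.

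If $\kappa\le3$ and $J$ is a set of $\kappa$ classes not containing $y$, then $F_y$ can also be chosen *balanced at $J$*. This means that, in the bases $\{p_{ji}:j\in J\}$, it vanishes on every word that does not use each letter exactly $n/\kappa$ times. In particular, its multiplicity at each class of $J$ is at least $(1-1/\kappa)n$.

*Proof.* Let $\kappa\le3$. The balanced forms make up a space whose dimension is the central multinomial coefficient, which is at least $\kappa^n/(n+1)^2$. By (4) and (5), a nonzero balanced form has multiplicity at least $\mu_\kappa$ at every class outside $J\cup\{y\}$.

These linear conditions do not involve the vectors of class $y$. So we can choose the coefficients of the form in the field generated by the entries of the other classes. By algebraic independence, the form is then nonzero at $y$. Finally, $3\mu_2-n=0.45n$ and $2\mu_3-n=0.3n$.

For $\kappa\ge4$, project every factor onto its first three entries and pull back the ternary form. ∎

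Write $F_J=\prod_{y\in J}F_y$. Put $t=3$ if $\kappa=2$, and $t=4$ otherwise. If $|J|=t+1$, then $F_J$ has gain at least $(t\gamma-1)n\ge n/5\ge L$ at every class. Lemma 4 gives
$$F_Jz=0\quad\text{for }|J|=t+1\text{ and every placement.}\tag{6}$$

Choose $J$ as large as possible such that $F_Jz\ne0$ for some choice and placement of the forms. Then $|J|\le t$. If the support of $F_Jz$ contained some $y\notin J$, Lemma 2(b) would let us apply $F_y$ as well, contradicting maximality. Hence
$$z'=F_Jz\ \text{ is nonzero and supported on at most }t\text{ classes.}\tag{7}$$

### D.2 The case $\kappa\ge4$

Take $z'$ from (7). In each factor, choose a basis containing the vectors $p_{yi}$ for $y\in J$, and call $p_{yi}$ the letter $y$. Any word occurring in $v'_y$ has the letter $y$ in more than $0.4d$ positions. Call a letter *dominant* in a word if it fills more than $0.4d$ positions.

The components sum to zero, so each occurring word occurs in at least two of them. It therefore has exactly two dominant letters, and fewer than $0.2d$ other positions. Among all occurring words, choose a word $w$ with the most other positions. Say its dominant letters are $1$ and $2$, so that it occurs in $v'_1$.

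Choose blocks $A_1$ and $A_2$ of size $n$ on which $w$ is constantly $1$ and constantly $2$, respectively. An occurring word that agrees with $w$ outside these blocks has the same dominant letters. By the choice of $w$, it uses only the letters $1$ and $2$ inside the blocks.

For $i\in A_1$, consider the map
$$x\mapsto\Big(x_a-x_\kappa\,\frac{(p_{2i})_a}{(p_{2i})_\kappa}\Big)_{a=1,2,3}.$$
It kills $p_{2i}$, and the images of the other classes' vectors have algebraically independent entries. Pulling back the ternary form of Lemma 5 gives a form $G_1$ on $A_1$. It is nonzero at $1$, vanishes whenever one argument is $p_{2i}$, and has gain at least $0.3n$ at all remaining classes. Its gain at $2$ is at least $n$. Define $G_2$ on $A_2$ with the roles of $1$ and $2$ exchanged.

The product $G_1G_2$ has nonnegative gain at $1$ and $2$, and gain at least $L$ elsewhere. By Lemma 4 it kills $z$, and hence it kills $z'$. However, among words in the letters $1,2$ on $A_1\cup A_2$, it is nonzero on exactly one, the restriction of $w$. So the rest of $w$ has a nonzero coefficient in $G_1G_2v'_1$. This is a contradiction.

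### D.3 The case $\kappa=2$

We first fix terminology for this case and the next. A set $J$ of $\kappa+1$ classes defines a *frame*. This is an identification of all the factors under which, for $y\in J$, each $p_{yi}$ is a multiple of one vector $p_y$. The identification maps are unique up to scalars. A relation is *symmetric in the frame* if all its components are symmetric tensors.

The action of a form $G$ on a symmetric tensor depends only on its *diagonal polynomial* $G(x,\dots,x)$, and not on its placement. If $G$ has multiplicity at least $\mu$ at $y\in J$, this polynomial vanishes to order at least $\mu$ at $p_y$.

Now take $z'$ from (7), supported within $\{1,2,3\}$, and use the frame of these classes. The determinant on any two coordinates has multiplicity at least one at each of the three classes, so its gain there is at least one. Contract $z'$ with such determinants for as long as some placement leaves a nonzero result.

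The slacks of $z'$ are at least $-3n$. By Lemma 4, the process stops within $3n+L$ steps. The resulting nonzero relation $z''$ is killed by every determinant, so it is symmetric.

On three unused blocks, let $G=F_1F_2F_3$, where each factor is balanced at the other two classes. Its gain at each of $1,2,3$ is at least $-n+n/2+n/2=0$. Its gain elsewhere is at least $L$. Thus $G$ kills $z$ by Lemma 4, and so it kills $z''$.

Let $\ell_y$ be a nonzero linear form vanishing at $p_y$. The diagonal polynomial of $F_1$ is a multiple of $(\ell_2\ell_3)^{n/2}$. The multiple is nonzero, because $F_1$ is nonzero at $1$. Likewise for $F_2$ and $F_3$. Hence every placement of $(\ell_1\ell_2\ell_3)^n$ kills $z''$.

On the other hand, some component, say $v''_1$, has degree at least $n$. Place $\ell_1^n$ inside its set $S$ from Lemma 2(b), and place $\ell_2^n\ell_3^n$ outside $S$. This placement does not kill $v''_1$, a contradiction.

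### D.4 The case $\kappa=3$

On any coordinate $i$, let $\ell_{ab}$ be a nonzero linear form vanishing at $p_{ai}$ and $p_{bi}$. Its gain is at least $1$ at $a$ and $b$, and at least $-1$ elsewhere. In the frame of classes $1,2,3,4$, the conics through the four points form a pencil. Its singular members are
$$Q_1=\ell_{12}\ell_{34},\qquad Q_2=\ell_{13}\ell_{24},\qquad Q_3=\ell_{14}\ell_{23}.$$

**Lemma 6.** On any block $B$ of $n$ coordinates there is a form with nonnegative gain at $1,2,3,4$ and gain at least $0.3n$ elsewhere, whose diagonal polynomial is nonzero at the node of each $Q_k$.

*Proof.* It suffices to treat $Q_1$, since a general linear combination of the three resulting forms then works. Let $u_i$ span $\langle p_{1i},p_{2i}\rangle\cap\langle p_{3i},p_{4i}\rangle$, and put $E=\sum_{y>4}W_B^{\mu_3-1}(y)$. By duality, we must rule out
$$\bigotimes_{i\in B}u_i\ \in\ E+\sum_{y\le4}W_B^{n/2-1}(y).\tag{8}$$

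Suppose (8) holds. The $u_i$ can be taken to be polynomials in $p$, using cross products. By algebraic independence, (8) is then an identity with coefficients that are rational functions of $p$. So it persists under all small perturbations of $p$.

After rescaling, there are bases $u_i,a_i,b_i$ with
$$p_{1i}=u_i+a_i,\quad p_{2i}=u_i-a_i,\quad p_{3i}=u_i+b_i,\quad p_{4i}=u_i-b_i.$$
Choose disjoint sets $A_1,\dots,A_4\subset B$ of size $n/6$. For $i\in A_y$, add $2\tau_ib_i$ to $p_{yi}$ if $y\in\{1,2\}$, and add $2\tau_ia_i$ if $y\in\{3,4\}$. The node becomes $u_i+\tau_ib_i$ or $u_i+\tau_ia_i$, respectively.

Each of the four classes has changed in only $n/6$ coordinates. So for all small $\tau$, the perturbed tensor of nodes lies in the fixed, unperturbed space
$$U=E+\sum_{y\le4}W_B^{2n/3-1}(y).$$
Extract the coefficient of $\prod_i\tau_i$ and vary the sets $A_y$. We find that $U$ contains every word using each of $u,a,b$ exactly $k=n/3$ times.

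Let $\mathcal D$ be spanned by the products of $k$ determinants, over all partitions of $B$ into triples, computed in these bases. This is the Specht module of shape $(k,k,k)$. By the hook length formula, (4) and (5),
$$\dim\mathcal D=\frac{2\,(3k)!}{k!\,(k+1)!\,(k+2)!}\ge\frac{3^n}{(n+1)^5}>\dim E.$$
So some nonzero $\Phi\in\mathcal D$ vanishes on $E$. Each determinant has multiplicity at least two at each of the four classes, so $\Phi$ vanishes on all of $U$. But every element of $\mathcal D$ also vanishes on the words that do not use $u,a,b$ equally often. Thus $\Phi=0$, a contradiction. ∎

**Step 1. No nonzero small contraction of $z$ is supported within four classes and symmetric in their frame.**

Suppose $z'$ is such a contraction, for the classes $1,2,3,4$. On unused coordinates, take the form $G$ of Lemma 6. Also take $G_0=F_1F_2F_3F_4$, where each factor is balanced at the other three classes. The gain of $G_0$ at these classes is at least $-n+3(n/3)=0$, and elsewhere it is at least $L$. By Lemma 4, both $G$ and $G_0$ kill $z$, and hence $z'$.

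The diagonal polynomial $g_0$ of $G_0$ is a nonzero multiple of $(Q_1Q_2Q_3)^{2n/3}$. The diagonal polynomial $g$ of $G$ has degree $n$ and multiplicity at least $n/2$ at the four points.

It follows that $g$ is a binary form of degree $n/2$ in $Q_1,Q_2$. Indeed, on a smooth conic $Q$ of the pencil, the four multiplicities account for all $2n$ zeros available to $g$. So $g$ agrees on $Q$ with a constant multiple of $Q_1^{n/2}$. Subtract this multiple, divide by $Q$, and repeat.

By Lemma 6, no $Q_k$ divides $g$. Thus $g$ and $g_0$ are coprime binary forms in $Q_1,Q_2$, of degrees $n/2$ and $2n$. Their ideal contains every binary form of degree $3n$. Consequently, every product of $3n$ conics from the pencil kills $z'$, in every placement.

However, some component, say $v'_1$, has degree at least $3n$. Apply Lemma 2(b) with the basis $\ell_{12},\ell_{13}$, and take $3n$ of the resulting forms $\lambda_i$. Pair each $\ell_{12}$ with an $\ell_{34}$ outside $S$, and each $\ell_{13}$ with an $\ell_{24}$ outside $S$. This product of $3n$ conics does not kill $v'_1$, a contradiction.

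**Step 2. Put $H=\prod_{a<b}\ell_{ab}$. For some $m=O(K^4n)$, every placement of $H^m$ kills $z$.**

For a set $J$ of four classes and $a\in J$, define the two-coordinate form $\omega_a^J=\det(\cdot,\cdot,p_a)$ in the frame of $J$. Its gain is at least $2$ at $a$, and at least $0$ at the rest of $J$. These four forms span all alternating bilinear forms. If $J=\{a,b,c,e\}$, then
$$(\omega_a^J)^2\,\ell_{bc}\ell_{be}\ell_{ce}\tag{9}$$
has gain at least one at every class in $J$.

*Claim.* Let $z'$ be a contraction of $z$ on $u$ coordinates, supported within a set $J$ of four classes, and put $k=u+L$. If $u+K^2k+16k\le d/10$, then every placement of $H^k$ kills $z'$.

The slacks of $z'$ are at least $-u$, so by Lemma 4 the $k$th power of (9) kills $z'$. Suppose that $H^kz'\ne0$. Contract it further with the forms $\omega_a^J$ for as long as some placement leaves a nonzero result. No $\omega_a^J$ can be used $2k$ times, because the total product would then contain the $k$th power of (9). So the process stops within $8k$ steps. It ends at a nonzero small contraction that is symmetric in the frame of $J$. This contradicts Step 1 and proves the claim.

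We now construct numbers $m_j$ such that $F_JH^{m_j}z=0$ for every $J$ with $|J|=j$, and for every choice and placement of the forms. By (6), we can take $m_5=0$.

Suppose $m_{j+1}$ is known and $|J|=j$. By Lemma 2(b), the relation $F_JH^{m_{j+1}}z$ is supported within $J$, since otherwise one more factor $F_y$ could be applied without killing it. For $j=4,3,2$, the claim applies with $u\le4n+\binom K2m_{j+1}$, and allows $m_j=K^2m_{j+1}+5n$. For $j\le1$, a relation supported within $J$ is zero, so we can take $m_0=m_1=m_2$. Thus $m=m_0\le15K^4n$ works.

**Step 3. Conclusion.**

Apply the factors of $H^m$ to $z$ one at a time, for as long as some placement leaves a nonzero result. By Step 2 we must stop early. We reach a nonzero small contraction $z'$ that is killed by every placement of one factor, say $\ell_{12}$. Its components therefore lie in $\bigotimes_i\langle p_{1i},p_{2i}\rangle$. Since $\ell_{12}$ is nonzero at every other class, Lemma 2(b) shows that $z'$ is supported on $\{1,2\}$.

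Define
$$\Omega=\prod_{\substack{a,b\ge3\\a\ne b}}\omega_a^{\{1,2,a,b\}}.$$
For each $c\in J\setminus\{a\}$, we can write $\omega_a^J=\ell_{ac}\otimes\lambda-\lambda\otimes\ell_{ac}$ for some linear form $\lambda$. In $\Omega^{3m}$, expand $m$ copies of each factor in this way for each of $c=1,2,b$. This writes any placement of $\ell_{12}^m\Omega^{3m}$ as a sum of forms, each containing a placement of $H^m$ as a factor. By Step 2, every placement of $\ell_{12}^m\Omega^{3m}$ kills $z$.

Lemma 2(b) now shows that $\Omega^{3m}z$ is supported within $\{1,2\}$. The gain of $\Omega$ at these two classes is nonnegative, so Lemma 4 gives $\Omega^{3m}z=0$. This holds for every placement. Hence every placement of $\Omega^{3m}$ kills $z'$.

Apply its factors to $z'$ one at a time, as before. We reach a nonzero small contraction $z''$ that is killed by every placement of some $\omega_a^{\{1,2,a,b\}}$. In the frame of $\{1,2,a,b\}$, the components of $z''$ are tensors over the plane $\langle p_1,p_2\rangle$. On that plane, $\omega_a^{\{1,2,a,b\}}$ spans the alternating forms. So $z''$ is symmetric in this frame, and it is supported on $\{1,2\}$. This contradicts Step 1 and completes the proof of Theorem 5. ∎
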